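\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={\rm(\roman*)}}

\begin{document}
\title{How optimal transport maps break down:\\ the explosion rate depends on the cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
Gonz\'alez-Sanz and Avella Medina (2026) proved that, for every regular convex cost, the breakdown point of the optimal transport map at $u$ is the Tukey depth $\tau$ of $u$ in the reference measure. We ask how far the map can be moved by a contamination fraction $\eps$ just below $\tau$. We determine the explosion rate of the maximum bias as $\eps\uparrow\tau$, with its exact constant, and find that it does depend on the cost. For $\|x-y\|^p$ in dimension $d\ge2$ there is a transition at $p=2$. If $p>2$, the bias is asymptotic to $A/(\tau-\eps)$, where $A$ is the same for all $p$ and for all targets with a finite mean. If $p=2$, the constant depends on the target. If $1<p<2$, the sign of a boundary integral decides whether the bias stays bounded up to and including $\eps=\tau$ or explodes at the faster rate $(\tau-\eps)^{-1/(p-1)}$. One formula covers these cases, anisotropic costs, and Catoni's loss, for which the explosion can be exponential.
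\end{abstract}

{\small\noindent\emph{MSC2020 subject classifications. Primary:} 62G35. \emph{Secondary:} 49Q22, 62G30.}

\section{Introduction}
Given a reference measure $Q$, a target measure $P$ and a cost $c(x,y)=h(x-y)$ on $\R^d$, Monge's problem is
\[
\inf_{T:\,T\#Q=P}\int c(x,T(x))\,dQ(x).
\]
When $Q$ is held fixed, the value $T(u)$ of the solution at a point $u$ is a statistical functional of $P$. For the quadratic cost it is the transport-based quantile of \citet{CGHH} and \citet{HBCM}.

\citet{AG} and \citet{PP} showed that the breakdown point of this quantile is the Tukey depth $\tau$ of $u$ with respect to $Q$. \citet{GA} extended this to the strictly convex costs of \citet{GM}, and concluded that the cost has no bearing on the robustness of the map. At the other end of the contamination range, \citet{GSWA} computed the influence function for the quadratic cost.

Estimators with a common breakdown point are classically compared through their maximum bias \citep{Huber,CT}, and in particular through the rate at which it explodes near breakdown \citep{BMRZ}. This suggests a question: \emph{is the cost still irrelevant just before the map breaks down?} In dimension one it is, since all strictly convex costs give the same map. In higher dimensions the existing breakdown proofs are qualitative, and we know of no explosion rate, even for the quadratic cost.

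In this note we find the rate and its constant for $d\ge2$. The answer runs against the intuition from M-estimation, where a slowly growing loss protects against outliers. For every superquadratic cost in our class, the bias is at most of order $1/(\tau-\eps)$, with an asymptotic constant that does not involve $P$. For every subquadratic cost there are bounded targets for which it explodes faster, and the slower the growth of the cost, the faster the explosion. For example, for $\|x-y\|^p$ with $p>2$, the center-outward median in the plane has maximum bias
\[
\frac{1+o(1)}{4\pi\,(1/2-\eps)}\qquad\text{as }\eps\uparrow1/2,
\]
for every target with a finite mean.

\section{Main results}
\subsection{Background in optimal transportation}
Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. We consider costs
\[
c(x,y)=h(x-y),\qquad h(z)=\int_0^{N(z)}\psi(r)\,dr,
\]
under the following assumptions.
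\begin{enumerate}[label={\rm(A\arabic*)}]
\item $N$ is a norm with a strictly convex unit ball, of class $C^2$ away from the origin.
\item $\psi$ is an increasing homeomorphism of $[0,\infty)$. On some half-line $[r_0,\infty)$ it is $C^1$, $r\psi'(r)/\psi(r)$ is bounded, and $\psi(r)/r$ is monotone.
\end{enumerate}
Examples are $\|z\|^p/p$ for $p>1$, $\sum_i|z_i|^p/p$ for $p\ge2$, and the radial cost with the score $\psi(r)=\log(1+r+r^2/2)$ of \citet{Catoni}. The function $h$ is $C^1$, strictly convex and superlinear. Its sublevel sets are dilates of a $C^2$ convex body, so it also satisfies the cone condition of \citet{GM}.

A function $f:\R^d\to\R\cup\{-\infty\}$, not identically $-\infty$, is \emph{$c$-concave} if it is an infimum of functions $c(\cdot,y)-t$. We write $y\in\partial^cf(x)$ if $f(z)\le f(x)+c(z,y)-c(x,y)$ for all $z$. We use the following facts from \citet[Theorems 2.7, 3.3, 3.7 and 4.5, and Proposition C.4]{GM}.

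\begin{theorem}\label{thm:GM}
Assume {\rm(A1)--(A2)}.
\begin{enumerate}
\item Every $c$-cyclically monotone set is contained in $\partial^cf$ for some $c$-concave $f$.
\item On the interior of the convex hull of $\{f>-\infty\}$, a $c$-concave $f$ is locally Lipschitz and $\partial^cf(x)\neq\emptyset$. Where $f$ is differentiable, $\partial^cf(x)$ consists of the single point $y=:\nabla^cf(x)$ such that $\nabla h(x-y)=\nabla f(x)$.
\item If $Q$ is absolutely continuous and $\nu$ is any probability measure, there is a $c$-concave $f$, finite $Q$-a.e., with $(\nabla^cf)\#Q=\nu$. The map $\nabla^cf$ is $Q$-a.e.\ unique.
\end{enumerate}
\end{theorem}
We call any $f$ as in (iii) a \emph{potential} for $(Q,\nu)$. Our assumptions on the measures are as follows.
\begin{enumerate}[label={\rm(A\arabic*)},start=3]
\item $Q$ has a density $q$ that vanishes outside a bounded open convex set $\Omega$. Either $q$ is continuous and bounded away from $0$ and $\infty$ on $\Omega$, or $\Omega$ is the unit ball and $Q$ is the spherical uniform distribution, $q(x)=\|x\|^{1-d}/|\Sph^{d-1}|$.
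\item $\int\min\{N(y),\psi(N(y))\}\,dP(y)<\infty$.
\end{enumerate}
A finite mean always implies (A4). The target need not have a density.

\subsection{Maximum bias of the Monge map}
Fix $u\in\Omega$, a potential $f_P$ for $(Q,P)$, and $y_0\in\partial^cf_P(u)$.

\begin{definition}
Let $\mathcal F_\eps$ be the set of all potentials for $(Q,(1-\eps)P+\eps\mu)$, where $\mu$ ranges over all probability measures. The \emph{maximum bias} at $u$ is the nondecreasing function
\[
B(\eps)=\sup\{N(y-y_0):\ y\in\partial^cf(u),\ f\in\mathcal F_\eps\}.
\]
\end{definition}

For $v\in\Sph^{d-1}$, let $\Omega_v^+$, $\Sigma_v$ and $\Omega_v^-$ be the parts of $\Omega$ where $\ip{v}{x-u}$ is positive, zero and negative. The Tukey depth of $u$ and its set of minimizing directions are
\[
\tau=\min_{v\in\Sph^{d-1}}Q(\Omega_v^+),\qquad V=\{v:Q(\Omega_v^+)=\tau\}.
\]
The theorem of \citet{GA} says that $B(\eps)$ is finite for $\eps<\tau$ and infinite for $\eps>\tau$.

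The behavior of $B$ near $\tau$ is governed by two integrals over the section $\Sigma_v$, taken with respect to $(d-1)$-dimensional Lebesgue measure. Let $N^*$ be the dual norm, let $\hat v$ be the maximizer of $\ip{v}{\cdot}$ on $\{N\le1\}$, and put $H_v=\nabla^2N(\hat v)$. The first integral is
\[
A(v)=\frac{N^*(v)}2\int_{\Sigma_v}\ip{H_v(x-u)}{x-u}\,q(x)\,dx .
\]
For the second, set
\[
L=\lim_{r\to\infty}\frac{\psi(r)}r\in[0,\infty].
\]
Let $Q_v=Q(\,\cdot\mid\Omega_v^-)$, and let $g_v$ be the restriction to $\Omega_v^-$ of a potential for $(Q_v,P)$. It is unique up to an additive constant. If $L<\infty$ and $v\in V$, then $g_v$ extends continuously to $\Sigma_v$ and
\[
G(v)=N^*(v)\int_{\Sigma_v}\big(g_v(u)-g_v(x)\big)\,q(x)\,dx
\]
is finite (Lemma~\ref{lem:trace}). Finally, define
\[
\Psi(r)=\begin{cases}r,&L=\infty,\\ \psi(r),&L<\infty,\end{cases}
\qquad\qquad
\kappa(v)=\begin{cases}A(v),&L=\infty,\\ LA(v)+G(v),&L<\infty.\end{cases}
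\]

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)} and let $u\in\Omega$. Then
\[
\lim_{\eps\uparrow\tau}\,(\tau-\eps)\,\Psi\big(B(\eps)\big)=\max_{v\in V}\,\max\{\kappa(v),0\}<\infty .
\]
Moreover, if $\kappa(v)<0$ for every $v\in V$, then $B(\tau)<\infty$.
\end{theorem}

\begin{remark}[The two terms]
The formula can be read as follows. An outlier at distance $R$ that captures $u$ must also capture a region close to $\Omega_v^+$. The boundary of this region is bent in two ways. The level sets of the cost bend it by an amount of order $1/R$, which gives $A$. Competition with the clean data bends it by an amount of order $1/\psi(R)$, which gives $G$. The two effects have the same size when the cost grows quadratically.
\end{remark}

\subsection{Power costs and other examples}
For the Euclidean norm we have $\hat v=v$, $N^*(v)=1$ and $H_v=I-vv^\top$. Theorem~\ref{thm:main} then takes the following form.

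\begin{corollary}\label{cor:power}
Let $h(z)=\|z\|^p/p$ with $p>1$. Assume {\rm(A3)} and $\int\|y\|^{\min\{1,p-1\}}dP(y)<\infty$. The following hold as $\eps\uparrow\tau$.
\begin{enumerate}
\item If $p>2$, then
\[
B(\eps)\sim\frac1{2(\tau-\eps)}\,\max_{v\in V}\int_{\Sigma_v}\|x-u\|^2q(x)\,dx .
\]
\item If $p=2$, let $\phi_v=\frac12\|\cdot-u\|^2-g_v$, so that $u+\nabla\phi_v$ is the Brenier map from $Q_v$ to $P$. Then
\[
(\tau-\eps)B(\eps)\to\max_{v\in V}\Big(\int_{\Sigma_v}\big(\phi_v(x)-\phi_v(u)\big)q(x)\,dx\Big)^+ .
\]
\item If $p<2$ and $G<0$ on $V$, then $B(\tau)<\infty$. If $p<2$ and $G(v)>0$ for some $v\in V$, then
\[
B(\eps)\sim\Big(\frac{\max_VG}{\tau-\eps}\Big)^{1/(p-1)} .
\]
\end{enumerate}
\end{corollary}

For the center-outward median, $Q$ is spherical uniform, $u=0$ and $\tau=1/2$. Part (i) then gives $(1/2-\eps)B(\eps)\to|\Sph^{d-2}|/(4|\Sph^{d-1}|)$, which is $1/(4\pi)$ for $d=2$.

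\begin{remark}[Both signs occur]\label{rem:signs}
Fix $v\in V$ and $s\ge0$, and let $P$ be the image of $Q_v$ under the dilation $x\mapsto u+s(x-u)$. Put
\[
g(x)=\frac{h((1-s)(x-u))}{1-s},
\]
with $g=0$ if $s=1$. Convexity of $h$ gives $u+s(x-u)\in\partial^cg(x)$ for every $x$, so $g_v=g$. If $s>1$, then $G(v)>0$. If $s=0$, then $P=\delta_u$ and $G<0$ on all of $V$. Hence, whenever $L=0$, both alternatives occur with bounded targets, for every $Q$ and $u$. For Catoni's loss, the exploding alternative reads $\log B(\eps)\sim\max_VG/(2(\tau-\eps))$.

For explicit constants, let $Q$ be uniform on the unit disc, $u\ne0$ and $a=(1-\|u\|^2)^{1/2}$. Then $V=\{u/\|u\|\}$, and for the cost $\|z\|^p/p$,
\[
\kappa=\frac{a^3}{3\pi}\quad(p>2),\qquad
\kappa=\frac{s\,a^3}{3\pi}\quad(p=2),\qquad
\kappa=\operatorname{sgn}(s-1)\,\frac{2|s-1|^{p-1}a^{p+1}}{\pi p(p+1)}\quad(p<2).
\]
\end{remark}

\begin{remark}[The moment condition]
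For the quadratic cost, the first moment cannot be replaced by a lower one. Fix $v\in V$ and $\alpha\in(0,1)$. Let $P$ be the law of $u+Zv$, where $\Pr(Z>r)=r^{-\alpha}$ for $r\ge1$, and put the contamination far out on the same half-line. The transport map is then a monotone function of $\ip vx$. It sends $u$ to $u+((1-\eps)/(\tau-\eps))^{1/\alpha}v$.
\end{remark}

\section{Proof of the main results}
We first set up notation and state three technical lemmas, which are proved in Appendix~\ref{app}. We then bound the bias from above and from below.

After translating both measures, we may take $u=0$. We speak of the \emph{singular case} when $Q$ is spherical uniform and $u$ is its center, and of the \emph{regular case} otherwise. The open ball of radius $r$ about $x$ is $\Ball_r(x)$. Constants $C$ may change from line to line. They do not depend on $n$, and they depend on the parameter $\delta$ below only when written $C_\delta$. Statements about sequences are meant for all large $n$.

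\medskip\noindent\emph{The cost.} Put $k_y(x)=h(x-y)-h(-y)$. If $y\in\partial^cf(x)$ and $y'\in\partial^cf(x')$, then
\begin{equation}\label{eq:mono}
k_{y'}(x')-k_{y'}(x)\le f(x')-f(x)\le k_y(x')-k_y(x).
\end{equation}
For $y\neq0$ we have $\nabla k_y(0)=-\psi(N(y))\nabla N(y)$, whose dual norm is $\psi(N(y))$. Write this vector as $-b_ye_y$ with $b_y>0$ and $e_y\in\Sph^{d-1}$. Then $b_y\asymp\psi(N(y))$, and $e_y=v$ exactly when $y$ is a positive multiple of $\hat v$.

By (A1)--(A2), $\psi(r+s)/\psi(r)=1+O(1/r)$ for bounded $s$, and $\|\nabla^2h(z)\|\le C\psi(N(z))/N(z)$ for large $z$. Hence, uniformly in $x\in\Omega$,
\begin{equation}\label{eq:grad}
\nabla k_y(x)=b_y\big(-e_y+O(1/\|y\|)\big)\qquad\text{as }\|y\|\to\infty .
\end{equation}
In particular, for all $y$,
\begin{equation}\label{eq:harnack}
\sup_\Omega\|\nabla k_y\|\le C\big(1+\inf_\Omega\|\nabla k_y\|\big),\qquad \sup_\Omega\|\nabla k_y\|\le C\big(1+\psi(N(y))\big).
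\end{equation}
Let $M(R)=\psi(R)/\Psi(R)$. This equals $1$ if $L<\infty$, and it increases to $\infty$ on $[r_0,\infty)$ if $L=\infty$. There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:taylor}
|k_y(x')-k_y(x)-\ip{\nabla k_y(x)}{x'-x}|\le M(R)\,\|x'-x\|\,\omega(\|x'-x\|)
\end{equation}
for $x,x'\in\Omega$, $R\ge r_0$ and $N(y)\le R$. For bounded $y$ this follows from the continuity of $\nabla h$, and for the other $y$ from the Hessian bound. Consequently, if $L<\infty$, every $c$-concave $f$ satisfies
\begin{equation}\label{eq:semi}
f((1-\theta)x+\theta z)\ge(1-\theta)f(x)+\theta f(z)-C\theta\|x-z\|,\qquad x,z\in\Omega,\ \theta\in(0,1).
\end{equation}

\medskip\noindent\emph{Rays.} When a direction $v$ is fixed, we drop it from $\Omega_v^\pm$ and $\Sigma_v$. Choose $\ell,r>0$ so that the closure of $\Ball_{2r}(x_0)$ lies in $\Omega^-$, where $x_0=-\ell v$. We parametrize the rays from $x_0$ by
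\[
\Phi(w,t)=x_0+t(w-x_0)=tw+(t-1)\ell v,\qquad w\in v^\perp,\ t>0.
\]
The Jacobian of $\Phi$ is $\ell t^{d-1}$. For small $\delta>0$ let
\[
U_\delta=\{x\in\Omega:\ip vx>-\delta\ell\},
\]
which is the part of $\Omega$ where $t>1-\delta$. On $U_{1/2}$ both $w$ and $t$ are bounded. If $v\in V$, then in the regular case $q$ is continuous and bounded on $U_\delta$ for small $\delta$. Indeed, for the spherical uniform distribution and an off-center point, $V$ contains only the outward radial direction, so the pole of $q$ lies in $\Omega^-$.

\subsection{Three technical lemmas}
\begin{lemma}\label{lem:trace}
Let $L<\infty$ and $v\in V$. Then $g_v$ has a continuous extension to $\Omega^-\cup\Sigma$ that satisfies \eqref{eq:semi} there, and $(g_v-g_v(0))q$ is integrable on $\Sigma$.
\end{lemma}

To treat all costs together, define a continuous function $\gamma$ on $\Omega^-\cup\Sigma$ by $\gamma=g_v-g_v(0)$ if $L<\infty$, and $\gamma=0$ if $L=\infty$. Put $\Lambda=\lim_{R\to\infty}\Psi(R)/R$ and
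\[
\mathcal I(\Gamma)=N^*(v)\int_\Sigma\Big(\Gamma(x)-\frac\Lambda2\ip{H_vx}x\Big)q(x)\,dx,\qquad\text{so that}\qquad\mathcal I(\gamma)=-\kappa(v).
\]
Given points $y_n$ with $\|y_n\|\to\infty$, we write
\[
R_n=N(y_n),\quad v_n=e_{y_n},\quad k_n=k_{y_n},\quad\lambda_n=\psi(R_n),\quad M_n=M(R_n),\quad\beta_n=\frac{M_n}{\lambda_n}=\frac1{\Psi(R_n)}.
\]
We call a sequence $f_n\in\mathcal F_{\eps_n}$ \emph{critical} if $\limsup\eps_n\le\tau$ and there are $x_n\in\Omega$ and $y_n\in\partial^cf_n(x_n)$ with
\[
\|y_n\|\to\infty,\qquad v_n\to v,\qquad\limsup\ip v{x_n}\le0 .
\]
Let $T_n=\nabla^cf_n$. Let $\rho_n(x)\in[0,1]$ be the density of $(1-\eps_n)P$ with respect to $T_n\#Q$, evaluated at $T_n(x)$. It is the fraction of the mass at $x$ that goes to clean data:
\begin{equation}\label{eq:clean}
T_n\#(\rho_nQ)=(1-\eps_n)P,\qquad\int(1-\rho_n)\,dQ=\eps_n .
\end{equation}

\begin{lemma}\label{lem:compact}
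Let $f_n$ be critical. After adding suitable constants to the $f_n$, the following hold.
\begin{enumerate}
\item $v\in V$, $\eps_n\to\tau$ and $\int_{\Omega^+}\rho_n\,dQ\to0$.
\item $f_n\le C$ on $\Omega$, and $f_n/M_n\to\gamma$ locally uniformly on $\Omega^-$. If $z_n\to z\in\Sigma$, then $\limsup f_n(z_n)/M_n\le\gamma(z)$.
\item Let $\|z-x_0\|\le r$, $x'\in\Omega$ and $x\in[z,x']$. Then $f_n(x')\le f_n(x)+C\|x'-x\|$. If $f_n$ is differentiable at $x$ and $x'$, then $\|\nabla f_n(x)\|\le C(1+\|\nabla f_n(x')\|)$.
\item The quantity
\[
J_n(\delta)=\frac1{M_n}\int_{U_\delta}\rho_n\min\{\|\nabla f_n\|,\lambda_n\}\,dQ
\]
satisfies $\lim_{\delta\downarrow0}\limsup_nJ_n(\delta)=0$.
\end{enumerate}
\end{lemma}

The last lemma computes the mass of a slightly bent halfspace.

\begin{lemma}\label{lem:layer}
Let $\|y_n\|\to\infty$ and $v_n\to v\in V$. Let $\gamma_n:\Omega\to[-\infty,\infty)$ be measurable, and let $\Gamma q$ be integrable on $\Sigma$. Put
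\[
E_n=\{x\in\Omega:k_n(x)\le M_n\gamma_n(x)\},\qquad\Delta_n=\frac{Q(E_n)-Q(\Omega_{v_n}^+)}{\beta_n}.
\]
\begin{enumerate}
\item Suppose that $\gamma_n(x)\ge-C\|x\|$ on $\Omega^+_{v_n}$, and that $\liminf\gamma_n(z_n)\ge\Gamma(z)$ whenever $z_n\to z\in\Sigma\setminus\{0\}$. Then $\liminf\Delta_n\ge\mathcal I(\Gamma)$.
\item Suppose that $\gamma_n\le C$, and that $\limsup\gamma_n(z_n)\le\Gamma(z)$ whenever $z_n\to z\in\Sigma$. In the regular case, $\limsup\Delta_n\le\mathcal I(\Gamma)$. In the singular case the same holds, for each $\zeta>0$, if $q$ is replaced by $q\mathbf 1_{\{\|x\|\ge\zeta\}}$ in $\Delta_n$ and $\mathcal I$.
\end{enumerate}
\end{lemma}

\subsection{The explosion rate}
The first bound shows that no contamination can send $u$ far away using less mass than the formula predicts.

\begin{lemma}[Upper bound]\label{lem:upper}
If $f_n$ is critical with $x_n=0$, then $\limsup(\tau-\eps_n)\Psi(R_n)\le\kappa(v)$.
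\end{lemma}

\begin{proof}
Fix a small $\delta>0$. For $x=\Phi(w,t)\in U_\delta$ put
\[
\theta(w)=\min\{2\delta,\|w\|/r\},\qquad\pi(x)=\Phi(w,1-\theta(w)).
\]
Let $W$ be the set of those $x\in U_\delta$ with $t>1-\theta(w)$, and define
\[
E_n=\{x\in W:\ f_n(0)+k_n(x)\le f_n(\pi(x))\}.
\]
We estimate $Q(E_n)$ from below and then compare it with $\eps_n$.

\emph{Step 1: the mass of $E_n$.} We apply Lemma~\ref{lem:layer}(i) with $\gamma_n=(f_n\circ\pi-f_n(0))/M_n$ on $W$ and $\gamma_n=-\infty$ elsewhere.

A point of $\Omega\setminus W$ either has $\ip vx\le-\delta\ell$, or lies in $U_\delta$ and has $\|w\|\le r(1-t)$. In both cases $\ip vx\le-\|x\|/C_\delta$. Hence $\Omega^+_{v_n}\subset W$.

Let $x\in W$. If $w=0$, then $\gamma_n(x)=0$. If $0<\|w\|\le2r\delta$, then $\pi(x)=\theta z$, where $z=x_0+(1-\theta)w/\theta$ satisfies $\|z-x_0\|\le r$. Lemma~\ref{lem:compact}(iii) then gives
\[
f_n(0)-f_n(\pi(x))\le C\|\pi(x)\|\le C\|w\|\le C\|x\|.
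\]
If $\|w\|>2r\delta$, then $\pi(x)$ is the image of $\Phi(w,1-\delta)\in\Omega$ under the homothety with center $x_0$ and ratio $(1-2\delta)/(1-\delta)$. It therefore lies in a fixed compact subset of $\Omega^-$, and $\gamma_n(x)\ge-C_\delta$ by Lemma~\ref{lem:compact}(ii). Altogether, $\gamma_n(x)\ge-C_\delta\|x\|$ on $W$.

If $z_n\to z\in\Sigma\setminus\{0\}$, then Lemma~\ref{lem:compact}(ii) and \eqref{eq:semi} give
\[
\liminf\gamma_n(z_n)\ge\gamma(\pi(z))\ge(1-\theta(z))\gamma(z)-C\theta(z)=:\Gamma_\delta(z).
\]
Since $Q(\Omega_{v_n}^+)\ge\tau$, we obtain
\begin{equation}\label{eq:step1}
\liminf\frac{Q(E_n)-\tau}{\beta_n}\ge\mathcal I(\Gamma_\delta).
\end{equation}
Both $|\gamma|q$ and $\|z\|q$ are integrable on $\Sigma$, so $\mathcal I(\Gamma_\delta)\to-\kappa(v)$ as $\delta\downarrow0$ by dominated convergence.

\emph{Step 2: comparison along rays.} We claim that
\begin{equation}\label{eq:step2}
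Q(E_n)\le\eps_n+C\beta_nJ_n(2\delta).
\end{equation}
Consider a ray that meets $E_n$ and on which $f_n$ is differentiable almost everywhere. By Fubini's theorem, the second condition excludes only a null set of $w$. Let $t_-=1-\theta(w)$, and let $t_+$ be the time at which the ray leaves $\Omega$. On $(t_-,t_+)$ put
\[
\sigma(t)=\|\nabla f_n(\Phi(w,t))\|,\qquad\rho(t)=\rho_n(\Phi(w,t)),\qquad j(t)=\ell t^{d-1}q(\Phi(w,t)),
\]
and let $I=\int_{t_-}^{t_+}\rho\min\{\sigma,\lambda_n\}\,j\,dt$.

We have $j(t')\le Cj(t)$ whenever $t_-<t\le t'<t_+$. In the regular case this holds because $q$ is bounded above and below on $U_{2\delta}$. In the singular case it follows from $\|\Phi(w,t)\|\asymp\|w\|+|t-1|$ and $|t-1|\le\max\{\|w\|/r,|t'-1|\}$. Thus the nonincreasing function $\tilde\jmath(t)=\inf_{t_-<s\le t}j(s)$ satisfies $\tilde\jmath\le j\le C\tilde\jmath$.

By \eqref{eq:grad}, $\partial_tk_n(\Phi(w,t))\le-\lambda_n/C$. So the ray meets $E_n$ in an interval with endpoints $t_0\ge t_-$ and $t_+$. Since $y_n\in\partial^cf_n(0)$, for $t\in(t_0,t_+)$ we have
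\[
f_n(\Phi(w,t))\le f_n(0)+k_n(\Phi(w,t))\le f_n(\Phi(w,t_-))-\lambda_n(t-t_0)/C .
\]
Hence $\lambda_n(t-t_0)^+\le C\int_{t_-}^t\sigma$ for all $t\in(t_-,t_+)$. The superlevel sets of $\tilde\jmath$ are initial intervals, so integrating over the levels gives a constant $C_1\ge1$ with
\begin{equation}\label{eq:hardy}
\int_{t_0}^{t}j\le\frac{C_1}{\lambda_n}\int_{t_-}^t\sigma j,\qquad t_0\le t\le t_+ .
\end{equation}
Let $t_1$ be the infimum of the times at which $\sigma>\lambda_n/C_1$, with $t_1=t_+$ if there is none. If $t_0<t_1$, we write $\sigma=(1-\rho)\sigma+\rho\sigma$ in \eqref{eq:hardy} and find
\[
\int_{t_0}^{t_1}j\le\int_{t_-}^{t_1}(1-\rho)j+\frac{C_1I}{\lambda_n}.
\]
By Lemma~\ref{lem:compact}(iii), $\sigma\ge\lambda_n/C$ almost everywhere on $(t_1,t_+)$. Therefore
\[
\int_{t_1}^{t_+}j\le\int_{t_1}^{t_+}(1-\rho)j+\frac{CI}{\lambda_n}.
\]
Whatever the order of $t_0$ and $t_1$, it follows that $\int_{t_0}^{t_+}j\le\int_{t_-}^{t_+}(1-\rho)j+CI/\lambda_n$. Integrating in $w$ and using \eqref{eq:clean} proves \eqref{eq:step2}.

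By \eqref{eq:step1} and \eqref{eq:step2},
\[
\limsup\frac{\tau-\eps_n}{\beta_n}\le-\mathcal I(\Gamma_\delta)+C\limsup_nJ_n(2\delta).
\]
Let $\delta\downarrow0$ and use Lemma~\ref{lem:compact}(iv).
\end{proof}

For the converse we place a point mass on the ray that \citet{GA} use to produce breakdown. Below the breakdown point, its distance has to be tuned to $\eps$.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $v\in V$, $R_n\to\infty$ and $y_n=R_n\hat v$. Suppose that $(\tau-\eps_n)\Psi(R_n)\to\kappa'$ for a real number $\kappa'<\kappa(v)$. Let $f_n$ be a potential for $(Q,(1-\eps_n)P+\eps_n\delta_{y_n})$, and let $\tilde y_n\in\partial^cf_n(0)$. Then
\[
\liminf\frac{\psi(N(\tilde y_n))}{\psi(R_n)}\ge1 .
\]
\end{lemma}

\begin{proof}
If not, we may pass to a subsequence on which $\psi(N(\tilde y_n))\le(1-\alpha)\lambda_n$ for some $\alpha\in(0,1)$. In particular $N(\tilde y_n)\le R_n$. Write $\tilde k_n=k_{\tilde y_n}$ and
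\[
K_n=\{x\in\Omega:y_n\in\partial^cf_n(x)\}.
\]
Then $Q(K_n)\ge\eps_n\to Q(\Omega^+)$. Since $Q(\{\ip vx>t\})<Q(\Omega^+)$ for every $t>0$, there are $x_n\in K_n$ with $\limsup\ip v{x_n}\le0$. So $f_n$ is critical, and we normalize it as in Lemma~\ref{lem:compact}. Outside $K_n$ we may take $\rho_n=1$.

There is a number $s_n$ such that $f_n\le k_n+s_n$ on $\Omega$, with equality exactly on $K_n$. Thus $K_n$ is closed in $\Omega$, $f_n(0)\le s_n$, and
\begin{equation}\label{eq:cell}
k_n=f_n-s_n\le f_n-f_n(0)\le\tilde k_n\qquad\text{on }K_n .
\end{equation}

\emph{Step 1: there is $\eta>0$ with $s_n\le-\eta M_n$.} Otherwise $\liminf s_n/M_n\ge0$ along a subsequence. By Lemma~\ref{lem:compact}(ii), we can then apply Lemma~\ref{lem:layer}(ii) with $\gamma_n=(f_n-s_n)/M_n$ and $\Gamma=\gamma$, and $K_n\subset E_n$. In the regular case this gives
\[
-\kappa'=\lim\frac{\eps_n-\tau}{\beta_n}\le\mathcal I(\gamma)=-\kappa(v),
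\]
a contradiction.

In the singular case we treat a small ball separately. The vector $\xi_n=\nabla k_n(0)-\nabla\tilde k_n(0)$ has $N^*(\xi_n)\ge\alpha\lambda_n$. By \eqref{eq:taylor} and \eqref{eq:cell}, $K_n$ lies in the cone $\{x:\ip{\xi_n}x\le C\beta_n\|\xi_n\|\|x\|\}$. Rotation invariance of $Q$ yields
\[
Q(K_n\cap\Ball_\zeta(0))\le\zeta\big(\tfrac12+C\beta_n\big)=Q(\Omega^+\cap\Ball_\zeta(0))+C\zeta\beta_n .
\]
We add the estimate of Lemma~\ref{lem:layer}(ii) outside this ball and let $\zeta\downarrow0$. This gives the same contradiction.

\emph{Step 2: the cell comes close to $\Sigma$ before the potential drops.} We claim that for $z\in\Sigma$, $\zeta>0$ and all large $n$, there is $z_n\in K_n\cap\Ball_\zeta(z)$ with $f_n(z_n)/M_n\ge\gamma(z)-\zeta$.

Choose a closed $(d-1)$-dimensional ball $S\subset\Sigma$ centered at $z$ and $\delta_1>0$, so small that $Z=\Phi(S\times[1-\delta_1,1+\delta_1])$ lies in $\Omega\cap\Ball_\zeta(z)$ and $\gamma\ge\gamma(z)-\zeta/2$ on $Z\cap\Omega^-$. Fix $\delta\le\delta_1$. By Lemma~\ref{lem:compact}(i), $Q(\Omega^+\setminus K_n)\to0$. Hence there is a set $S_n\subset S$, of at least half the measure of $S$, such that for $w\in S_n$:
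\begin{itemize}
\item $f_n$ is differentiable almost everywhere on the part of the ray inside $\Omega$;
\item $\Phi(w,t)\in K_n$ for a set of $t\in(1,1+\delta)$ of positive measure.
\end{itemize}
Let $t^*$ be the first time $t\ge1-\delta$ with $\Phi(w,t)\in K_n$, and define $\sigma$ and $\rho$ on the ray as before. At differentiability points in $K_n$ we have $\|\nabla f_n\|=\|\nabla k_n\|\le C\lambda_n$. By Lemma~\ref{lem:compact}(iii), $\sigma\le C\lambda_n$ almost everywhere on $(1-\delta,t^*)$, where also $\rho=1$. Therefore
\[
f_n(\Phi(w,1-\delta))-f_n(\Phi(w,t^*))\le C\int_{1-\delta}^{1+\delta}\rho\min\{\sigma,\lambda_n\}\,dt .
\]
Since $q$ is bounded below, averaging over $S_n$ gives some $w\in S_n$ for which the right side is at most $C_SM_nJ_n(\delta)$, with $C_S$ independent of $n$ and $\delta$. Choose $\delta$ so that $C_S\limsup_nJ_n(\delta)<\zeta/2$. As $f_n/M_n\to\gamma$ uniformly on $\Phi(S\times\{1-\delta\})$, the point $z_n=\Phi(w,t^*)$ proves the claim.

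\emph{Step 3: comparison of slopes.} Fix $\zeta>0$. Take points $z^1,\dots,z^d\in\Sigma\cap\Ball_\zeta(0)$ with $\gamma(z^i)>-\eta/4$ that span a $(d-1)$-simplex with $0$ in its relative interior. By Step 2, there are $z_n^i\in K_n\cap\Ball_\zeta(0)$ with $f_n(z_n^i)\ge-\eta M_n/2$, as close to $z^i$ as we wish. The line $\R\hat v$ is transversal to $\Sigma$, so we can arrange that it meets the convex hull of these points:
\[
\sum_i\theta_iz_n^i=-t_n\hat v,\qquad\theta_i\ge0,\quad\sum_i\theta_i=1 .
\]
Put $\bar k_n=\sum_i\theta_ik_n(z_n^i)$ and $e=\zeta\omega(\zeta)$. Step 1 and \eqref{eq:cell} give $\bar k_n\ge\eta M_n/2$. Since $\ip{\nabla k_n(0)}{\hat v}=-\lambda_n$, \eqref{eq:taylor} gives $|\lambda_nt_n-\bar k_n|\le M_ne$. In particular $t_n>0$ if $e<\eta/2$. Using \eqref{eq:cell}, \eqref{eq:taylor} and $N^*(\nabla\tilde k_n(0))\le(1-\alpha)\lambda_n$, we get
\[
\bar k_n\le\sum_i\theta_i\tilde k_n(z_n^i)\le(1-\alpha)\lambda_nt_n+M_ne\le(1-\alpha)\bar k_n+2M_ne .
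\]
Hence $\alpha\eta\le4\zeta\omega(\zeta)$, which is false for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Psi(R+s)/\Psi(R)\to1$ for bounded $s$, we may replace $y_0$ by $0$ in the definition of $B$. By Lemma~\ref{lem:compact}(i), $B(\eps)<\infty$ for $\eps<\tau$.

Let $\eps_n\uparrow\tau$ realize the upper limit of $(\tau-\eps)\Psi(B(\eps))$. If $B(\eps_n)$ is bounded, this upper limit is $0$. Otherwise choose $f_n\in\mathcal F_{\eps_n}$ and $y_n\in\partial^cf_n(0)$ with $N(y_n)\ge B(\eps_n)-1$. A subsequence is critical, so by Lemma~\ref{lem:upper} the upper limit is at most $\kappa(v)$ for some $v\in V$.

Conversely, let $v\in V$, $0<\kappa'<\kappa(v)$ and $\eps_n\uparrow\tau$. Define $R_n$ by $\Psi(R_n)=\kappa'/(\tau-\eps_n)$. Lemma~\ref{lem:lower} gives $\liminf\Psi(B(\eps_n))/\Psi(R_n)\ge1$. When $L=\infty$, we use here that $R/R_n\ge\psi(R)/\psi(R_n)$ for $r_0\le R\le R_n$. So the lower limit of $(\tau-\eps)\Psi(B(\eps))$ is at least $\sup_{v\in V}\max\{\kappa(v),0\}$. Together, the two bounds show that the limit exists and equals this supremum, which is attained and hence finite.

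Finally, if $B(\tau)=\infty$, there is a critical sequence with $\eps_n=\tau$ and $x_n=0$. Lemma~\ref{lem:upper} then gives $\kappa(v)\ge0$ for some $v\in V$.
\end{proof}

\section{Final remarks}
Theorem~\ref{thm:main} can be inverted. If $\kappa_*=\max_V\kappa>0$, the least contamination needed to move the map by a distance $R$ at $u$ is
\[
\tau-\frac{\kappa_*+o(1)}{\Psi(R)}\qquad\text{as }R\to\infty .
\]
This is a population version of the threshold breakdown point of \citet{KA}. The leading term is the Tukey depth, and the cost enters at the next order.

We have not determined the exact rate when $\sup_V\kappa=0$. This happens, for instance, for the cost $\sum_i|z_i|^p/p$ with $p>2$ when $V$ consists of coordinate directions, since then $H_v=0$. We also leave open reference measures with unbounded support, and costs with a bounded score such as the Huber cost of \citet{CG}.

\appendix
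\section{Proofs of the technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $g$ be a potential for $(Q_v,P)$, and set
\[
\bar g(x)=\inf\{g(z)+k_y(x)-k_y(z):\ z\in\Omega^-,\ y\in\partial^cg(z)\}.
\]
This function equals $g_v$ on $\Omega^-$. It is upper semicontinuous, is bounded above on $\Omega$, and satisfies \eqref{eq:semi}. Since $L<\infty$, (A4) and \eqref{eq:harnack} give
\[
\int_{\Omega^-}\|\nabla g\|\,dx\le C\int\big(1+\psi(N(y))\big)\,dP(y)<\infty .
\]
By upper semicontinuity, for almost every $w\in\Sigma$,
\[
\bar g(w)\ge g(\Phi(w,1/2))-C\int_{1/2}^1\|\nabla g(\Phi(w,t))\|\,dt .
\]
The points $\Phi(w,1/2)$ lie in a compact subset of $\Omega^-$. Hence $\bar g$ is Lebesgue integrable on $\Sigma$, and in particular finite almost everywhere there.

Continuity now follows as for concave functions on simplices \citep[Theorem~10.2]{Rock}. Given $z\in\Sigma$, take a $d$-simplex $\Delta$ with apex $x_0$ whose base lies in $\Sigma$, contains $z$ in its relative interior, and has vertices where $\bar g$ is finite. By \eqref{eq:semi}, $\bar g$ is bounded below on $\Delta$. Every $x\in\Omega^-\cup\Sigma$ near $z$ can be written as $(1-\theta)z+\theta z'$ with $z'\in\Delta$ and $\theta\le C\|x-z\|$. So \eqref{eq:semi} gives $\bar g(x)\ge\bar g(z)-C\|x-z\|$. With upper semicontinuity, this proves continuity at $z$.

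Take $z=0$ in the last bound, and apply \eqref{eq:semi} to the points $x$ and $-x$ with $\theta=1/2$. We obtain $|\bar g(x)-\bar g(0)|\le C\|x\|$ for $x\in\Sigma$ near $0$. Thus $(\bar g-\bar g(0))q$ is integrable on $\Sigma$ in the singular case as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
The escape of a halfspace to infinity is the mechanism behind the lower bound of \citet{GA}, and the convergence of the potentials is a stability argument of the kind found in \citet{BGL}. We give direct proofs.

\emph{Proof of (i).} For almost every $x\in\Omega^+$, \eqref{eq:mono} and \eqref{eq:grad} give
\[
k_{T_n(x)}(x)-k_{T_n(x)}(x_n)\le k_n(x)-k_n(x_n)=-b_{y_n}\big(\ip v{x-x_n}+o(1)\big)\to-\infty .
\]
Hence $\|T_n(x)\|\to\infty$. By \eqref{eq:clean}, for every $K>0$,
\[
\int_{\Omega^+}\rho_n\,dQ\le P(\{\|y\|>K\})+Q(\Omega^+\cap\{\|T_n\|\le K\}),
\]
so the left side tends to $0$. It follows that $\tau\ge\limsup\eps_n\ge\liminf\eps_n\ge Q(\Omega^+)\ge\tau$, which proves (i). It also follows that $\rho_n\to\mathbf 1_{\Omega^-}$ in $L^1(Q)$. Therefore $T_n\#Q_v\to P$ in total variation.

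\emph{Proof of (ii).} We first show that $\partial^cf_n$ is bounded on each compact subset of $\Omega^-$, uniformly for large $n$. If not, then along a subsequence there are $z_n\to z\in\Omega^-$ and $y_n'\in\partial^cf_n(z_n)$ with $\|y_n'\|\to\infty$ and $e_{y_n'}\to v'$. The argument for (i) gives $\|T_n\|\to\infty$ almost everywhere on $\Omega^-\cap\{\ip{v'}{x-z}>0\}$. This set has positive mass, contradicting $T_n\#Q_v\to P$.

Normalize so that $f_n(x_0)=g_v(x_0)$, with $g_v(0)=0$ if $L<\infty$. By \eqref{eq:mono}, $f_n\le C$ on $\Omega$, and the $f_n$ are locally equi-Lipschitz on $\Omega^-$. Let $f$ be a locally uniform limit along a subsequence. At a point $x\in\Omega^-$ where $f$ and all the $f_n$ are differentiable, every limit point $y$ of $T_n(x)$ satisfies $f-f(x)\le k_y-k_y(x)$ on $\Omega^-$. Hence $\nabla h(x-y)=\nabla f(x)$, which determines $y$. So $T_n$ converges almost everywhere on $\Omega^-$ to a map $T$ with a $c$-cyclically monotone graph and $T\#Q_v=P$. By Theorem~\ref{thm:GM}, $\nabla f=\nabla g_v$ almost everywhere, so $f=g_v$. Thus $f_n\to g_v$ locally uniformly on $\Omega^-$.

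If $L=\infty$, then $M_n\to\infty$ and (ii) follows. If $L<\infty$ and $z_n\to z\in\Sigma$, then \eqref{eq:semi} gives
\[
(1-\theta)\limsup f_n(z_n)\le\gamma((1-\theta)z+\theta x_0)+C\theta .
\]
Let $\theta\downarrow0$ and use Lemma~\ref{lem:trace}.

\emph{Proof of (iii).} We may assume $x\neq x'$. Let $y\in\partial^cf_n(x)$. Both assertions are immediate if $\|y\|$ is at most a fixed large constant, so suppose it exceeds that constant. The point $z'=z+re_y$ lies in the closure of $\Ball_{2r}(x_0)$, where $f_n\ge-C$. By \eqref{eq:mono} and \eqref{eq:grad},
\[
-C\le f_n(z')-f_n(x)\le b_y\big(\ip{e_y}{x-z}-r+O(1/\|y\|)\big).
\]
Hence $\ip{e_y}{x-z}\ge r/2$. Since $x'-x$ is a positive multiple of $x-z$ and $\Omega$ is bounded, $\ip{e_y}{x'-x}\ge\|x'-x\|/C$. For $y'\in\partial^cf_n(x')$ we deduce that
\[
k_{y'}(x')-k_{y'}(x)\le f_n(x')-f_n(x)\le-b_y\|x'-x\|/C .
\]
This proves the first assertion, and shows that $b_y\le C\sup_\Omega\|\nabla k_{y'}\|$. The second assertion follows from \eqref{eq:grad} and \eqref{eq:harnack}.

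\emph{Proof of (iv).} Let $\chi(y)=1+\min\{N(y),\psi(N(y))\}$, which is $P$-integrable by (A4). We claim that
\[
\min\{\|\nabla f_n\|,\lambda_n\}\le CM_n\,\chi(T_n)\qquad\text{a.e.\ on }\Omega .
\]
If $L<\infty$, this follows from \eqref{eq:harnack} and $\psi(R)\le C(1+R)$. If $L=\infty$, use \eqref{eq:harnack}, the bound $R\le C(1+\psi(R))$, and the inequality $\min\{\psi(R),\psi(R_n)\}\le M_nR$ for $R\ge r_0$, which holds because $\psi(R)/R$ is nondecreasing there. By \eqref{eq:clean}, for every $K>0$,
\[
J_n(\delta)\le CK\int_{U_\delta}\rho_n\,dQ+C\int_{\{\chi>K\}}\chi\,dP .
\]
The first integral tends to $Q(U_\delta\cap\Omega^-)$. Let $\delta\downarrow0$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Choose rotations $O_n$ tending to the identity with $O_nv=v_n$, and write
\[
x=O_n(z+\beta_nsv),\qquad z\in v^\perp,\ s\in\R .
\]
We have $\nabla N(y_n)=v_n/N^*(v_n)$ and $y_n/R_n\to\hat v$. Taylor's formula and the homogeneity of $N$ give, uniformly in $x\in\Omega$,
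\[
N(y_n-x)-R_n=-\frac{\beta_ns}{N^*(v_n)}+\frac{\ip{H_vx}x+o(1)\|x\|^2}{2R_n}.
\]
Moreover $k_n(x)=\lambda_n(1+o(1))(N(y_n-x)-R_n)$ and $1/(\beta_nR_n)\to\Lambda$. Therefore
\begin{equation}\label{eq:expand}
\frac{k_n(x)}{M_n}=(1+o(1))\Big(-\frac s{N^*(v_n)}+\frac\Lambda2\ip{H_vx}x+o(1)\|x\|^2\Big).
\end{equation}
The change of variables gives
\[
\Delta_n=\int_{v^\perp}\int_\R F_n(z,s)\,ds\,dz,\qquad F_n=\big(\mathbf 1_{E_n}(x)-\mathbf 1_{\{s>0\}}\big)q(x).
\]
For fixed $(z,s)$ we have $x\to z$. If $z$ is outside the closure of $\Sigma$, then $F_n=0$ eventually. For $z\in\Sigma$ put
\[
s_0(z)=N^*(v)\Big(\frac\Lambda2\ip{H_vz}z-\Gamma(z)\Big),\qquad F(z,s)=\big(\mathbf 1_{\{s>s_0(z)\}}-\mathbf 1_{\{s>0\}}\big)q(z),
\]
and let $F=0$ elsewhere. The integral of $F$ is $-\int_\Sigma s_0q=\mathcal I(\Gamma)$. By \eqref{eq:expand}, almost everywhere we have $\liminf F_n\ge F$ in (i) and $\limsup F_n\le F$ in (ii). It remains to justify Fatou's lemma.

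In (i), $F_n<0$ requires $x\in\Omega$, $s>0$ and $k_n(x)/M_n>-C\|x\|$. Then \eqref{eq:expand} gives $s\le C\|x\|\le C\|z\|+C\beta_ns$, so $s\le C\|z\|$. At such points $q(x)\le C\|z\|^{1-d}$ in both the regular and the singular case. Thus
\[
F_n\ge-C\|z\|^{1-d}\,\mathbf 1_{\{0<s\le C\|z\|,\ \|z\|\le C\}},
\]
and the right side is integrable on $v^\perp\times\R$.

In (ii), $F_n>0$ requires $x\in\Omega$, $s\le0$ and $k_n(x)/M_n\le C$. Then $|s|\le C$ by \eqref{eq:expand}. At such points the density, truncated in the singular case, is bounded. Thus $F_n\le C\mathbf 1_{\{|s|\le C,\ \|z\|\le C\}}$, which completes the proof.
\end{proof}

\end{document}
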